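# The complexity of robust adaptive equilibrium computation for high-dimensional monotone network games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many rounds of play are needed to compute a Nash equilibrium of a monotone game on an undirected graph when the players observe only exact values of their costs. The costs are smooth, only the game map obeys known bounds, and the dimension $d$ of each action is large. Under adversarial delays, the answer for condition number $\kappa$ and accuracy $\varepsilon$ is $\Theta(\chi_f\, d\,\kappa\log(1/\varepsilon))$, with universal constants, where $\chi_f$ is the fractional chromatic number of the graph. This holds for deterministic algorithms once the delay bound exceeds a threshold depending only on the graph, and for randomized algorithms above a threshold that also depends on $\kappa$ and $\varepsilon$. Without delays, the deterministic complexity is given by the same formula with another graph invariant $\gamma$ in place of $\chi_f$. We prove that $\gamma\le\chi_f\le16\gamma^2$ and that the quadratic gap occurs. For merely monotone games, with accuracy measured by the natural residual, $1/\varepsilon$ replaces $\kappa\log(1/\varepsilon)$.

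## 1. Introduction

Participants in a power or communication network often have no model of their own costs and must find an equilibrium by trying actions. Such experiments interfere with one another. A player whose cost changes cannot tell whether the cause was its own perturbation or that of a neighbor. Taking turns removes the ambiguity but wastes time, and delays limit how precisely experiments can be coordinated.

Zhu and Frazzoli [22] asked for algorithms that are both *adaptive*, in that they use only function values, and *robust* to delays. They proposed finite-difference gradient schemes and studied their asymptotic behavior. We ask what the two requirements cost on a given network.

*Literature review.* Model-free equilibrium seeking has been developed through extremum seeking [11] and random perturbations [18]. Kutadinata, Moase and Manzie [13] allow weakly coupled players to share a dither signal, and Martin and Sandholm [15] perturb all players jointly to save evaluations. Grouping finite differences by a graph coloring goes back to [6,5]. These works provide algorithms, but not lower bounds for equilibrium computation. Payoff queries in finite graphical games are studied in [10].

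With matrix-vector products, linear systems require $\Omega(\kappa\log(1/\varepsilon))$ queries even for randomized algorithms [7,17]. With exact function values, near-optimal randomized lower bounds were recently obtained for nonsmooth convex minimization [21]. Dorn et al. [8] study lower bounds for gradient-free saddle-point problems and compare them with the cost of coordinate differences. None of these results describes the effect of a network or of delays.

*Contributions.* We determine the number of rounds up to universal constant factors, simultaneously in the graph, the dimension, the condition number and the accuracy. Let $\Delta$ be the maximum degree. For $\kappa$ and $1/\varepsilon$ above universal constants, and $d$ large in terms of the other parameters, we treat two scenarios.

[Scenario One] There are no delays. The deterministic complexity is $\Theta(\gamma d\kappa\log(1/\varepsilon))$, where $\gamma$ is the *design rate* of the graph defined in Section 3.

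[Scenario Two] Delays are adversarial, with a bound $\tau\ge8\Delta\lceil\chi_f\rceil^3$. The deterministic complexity is $\Theta(\chi_fd\kappa\log(1/\varepsilon))$. If $\tau\ge C\Delta\chi_f^3\kappa^2\log^2(\kappa/\varepsilon)$, the randomized complexity has the same order.

The upper bounds are attained by players who share a clock and a schedule but never exchange observations. The lower bounds hold even for a central planner who sees everything. Thus some networks admit experiments quadratically more efficient than coloring, but under long delays no algorithm, including simultaneous random perturbation, beats coloring by more than a constant factor.

## 2. Problem formulation

### 2.1 Monotone network game

Let $\mathcal G$ be an undirected graph on $V=\{1,\dots,N\}$ with at least one edge, and let $\mathcal N_i$ be the set of neighbors of $i$. Player $i$ chooses $x^{[i]}$ in the closed unit ball $X_i\subset\mathbb R^d$. Write $X=\prod_iX_i$. The *game map* is $F=(\nabla_{x^{[i]}}f_i)_{i\in V}$, where $f_i$ is the cost of player $i$.

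**Assumption 2.1.** Each $f_i$ is $C^\infty$ and depends only on the actions of $i$ and $\mathcal N_i$. The map $F$ is monotone and $1$-Lipschitz on $X$, and some Nash equilibrium $x^*$ satisfies $\|x^*\|\le1$.

We consider two tasks, each with output $\hat x\in X$.

- **(S)** The map $F$ is also $1/\kappa$-strongly monotone, and we require $\|\hat x-x^*\|\le\varepsilon$. Put $\mathcal K=\kappa\log(1/\varepsilon)$.
- **(M)** We require $r(\hat x)\le\varepsilon$, where $r(x)=\|x-\mathbb P_X[x-F(x)]\|$ is the natural residual. Put $\mathcal K=1/\varepsilon$.

### 2.2 Feedback and complexity

In round $t$ the algorithm plays $x(t)\in X$. Player $i$ receives the *context*
$$\Lambda_i(t)=\big(x^{[j]}(t-\tau_{ij}(t))\big)_{j\in\mathcal N_i},\qquad 0\le\tau_{ij}(t)\le\min\{\tau,t-1\},$$
and the exact value $f_i(x^{[i]}(t),\Lambda_i(t))$. The delays are chosen by a *delay rule*, which may depend on $x(1),\dots,x(t)$ and need not preserve order. The delayed contexts are those of [22]. Here, however, every probe is an action that is actually played and can reach the neighbors.

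An algorithm knows $\mathcal G,d,\tau,\kappa,\varepsilon$ and may use all past observations of all players. Let $Q^{\rm det}_\tau$ be the least number of rounds in which a deterministic algorithm performs the task for every admissible game and delay rule. Define $Q^{\rm rand}_\tau$ likewise for measurable randomized algorithms that succeed with probability at least $1/2$.

## 3. Preliminaries

The fractional chromatic number $\chi_f$ is the least total weight $\sum_I\lambda_I$, $\lambda_I\ge0$, of independent sets that cover each vertex with weight at least one. Some optimal cover uses at most $N$ sets. By duality,
$$\chi_f=\max\{w(V):\ w\ge0,\ w(I)\le1\text{ for every independent set }I\}.\tag{1}$$

Given a finite sequence of (label, context) pairs, form a graph on the distinct labels by joining two labels that occur with the same context. The *rank* of the sequence is the number of edges in a spanning forest of this graph.

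**Definition 3.1.** A *design* of length $T$ assigns a label $u_i^t$ to each player $i$ in each row $t\le T$. The context of $i$ in row $t$ is $(u_j^t)_{j\in\mathcal N_i}$, and $\rho_i$ denotes the resulting rank for player $i$. The *design rate* is $\gamma=\inf T/\min_i\rho_i$, taken over all designs.

We also write $\rho_i$ for the rank of the sequence $(x^{[i]}(t),\Lambda_i(t))$ in a run of an algorithm.

**Proposition 3.1.** The following properties hold.

- **(P1)** There is a vector $w$, feasible in (1), such that $w(V)=\gamma$ and $\sum_iw_i\rho_i\le T$ for every design.
- **(P2)** If $\omega$ is the clique number, then $2\le\omega\le\gamma\le\chi_f\le16\gamma^2$.
- **(P3)** For every $T\ge4$ there is a graph with $\gamma\le T$ and $\chi_f\ge cT^2$, where $c>0$ is universal.

**Proof:** (P1) Let $\mathcal P$ be the closure of the set of vectors $v\ge0$ with $v\le(\rho_i/T)_i$ for some design. Stacking designs with disjoint labels adds their lengths and at least adds their ranks. Hence $\mathcal P$ is convex and compact. It contains the indicator of every independent set: give its members a new label in every row and keep all other labels constant.

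Since $\max_{v\in\mathcal P}\min_iv_i=1/\gamma$, the minimax theorem gives $w\ge0$ with $w(V)=\gamma$ and $\langle w,v\rangle\le1$ on $\mathcal P$. This proves (P1), and also $\gamma\le\chi_f$.

(P2) Consider a clique. For each member $i$, take the functions of its label that vanish at a chosen root in each component of its label graph. They form a $\rho_i$-dimensional subspace of $\mathbb R^T$. If one function from each subspace is chosen and their sum is zero, then the function of $i$ depends only on the context of $i$. It is therefore constant on components, and so is zero. Thus the ranks in a clique sum to at most $T$, and $\gamma\ge\omega$.

For the last inequality we use a random selection in the spirit of [12]. Take a design with $\rho=\min_i\rho_i>0$ and put $g=T/\rho$. Call row $t$ *good* for $i$ if $u_i^t$ occurs in at most $2g$ rows and some row has the same context but a different label. More than $\rho$ labels are non-isolated, and at most $\rho/2$ labels occur more than $2g$ times. So at least $\rho/2$ rows are good.

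Choose $t$ uniformly, and sample each other row independently with probability $1/(4g)$. Select $i$ if no sampled row repeats its label in row $t$, while some sampled row repeats its context. The latter row repeats the label of every neighbor, so the selected set is independent. Each player is selected with probability at least $\frac1{2g}\cdot\frac1{4g}\cdot\frac12$. Hence $\chi_f\le16g^2$.

(P3) Let the vertices be the pairs $(e,P)$, where $e$ is a two-element subset of $\{1,\dots,T\}$ and $P\in\{0,1\}^T$ is nonconstant on $e$. Join $(e,P)$ and $(e',P')$ if $P$ is constant on $e'$ and $P'$ is constant on $e$. The labels $P_t$ form a design with all ranks equal to one, so $\gamma\le T$.

Given an independent set, let $A_e$ be the set of vectors $P$ that occur in it with $e$. Among distinct pairs with nonempty $A_e$, draw $e\to e'$ if every $P\in A_e$ is nonconstant on $e'$. Independence forces an arc between any two of them, so at most $2m+1$ have out-degree at most $m$. A simple graph with $m$ edges has a spanning forest with at least $\sqrt m$ edges. Hence out-degree $m$ implies $|A_e|\le2^{T-\sqrt m}$. The independent set therefore has size at most $2^T\sum_m(2m+1)2^{-\sqrt m}=O(2^T)$, whereas there are $\binom T22^{T-1}$ vertices. ∎

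### 3.1 Notations and notions

The letters $c,C$ denote positive universal constants that may change between occurrences. Norms are Euclidean, and $\mathbb P_X$ is the projection onto $X$. For subspaces of $\mathbb R^d$, $\mathcal U\otimes\mathcal U'$ is the span of the matrices $uu'^{\top}$. "Large $d$" means $d\ge d_0(\mathcal G,\tau,\kappa,\varepsilon)$. All lower bounds assume $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$ for universal constants $\kappa_0,\varepsilon_0$.

## 4. Distributed computation algorithm and lower bounds

### 4.1 The algorithm

**Algorithm 1** (estimation of $F(x)$).

**Require:** A point $x\in X$ and a small $\eta>0$. To *play* $u$ means to play $(1-\eta)x^{[i]}+\eta u$.

**Ensure:** The players execute one of two schedules.

1. *Coloring.* Take an optimal fractional cover with at most $N$ sets. For each set $I$, everyone plays $0$ for $\tau+1$ rounds and records the last cost. Each member of $I$ then plays its next $\lceil\lambda_Id\rceil$ coordinate vectors and forms difference quotients, while the others keep playing $0$.
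2. *Design.* Fix a design with $\rho=\min_i\rho_i$ and $T/\rho\le3\gamma/2$. Each player roots a spanning forest of its label graph, maps $\rho$ non-root labels to distinct coordinate vectors, and maps all other labels to $0$. Each row is played for $\tau+1$ rounds and the last cost is recorded. Summing difference quotients along forest paths gives $\rho$ partial derivatives. This is repeated $\lceil d/\rho\rceil$ times.

**Theorem 4.1.** For both tasks, $\varepsilon\le1/2$ and every $\tau\ge0$,
$$Q_\tau^{\rm det}\le C\big(\chi_fd+N(\tau+2)\big)\mathcal K.$$
For large $d$, $\;Q_\tau^{\rm det}\le C\min\{\chi_f,(\tau+1)\gamma\}\,d\,\mathcal K$.

**Proof:** The first schedule takes at most $\chi_fd+N(\tau+2)$ rounds. The second takes at most $2(\tau+1)\gamma d$ rounds if $d\ge3\rho$. Every quotient compares plays $u,u'$ against the same context. It therefore equals $\langle F_i(x),u-u'\rangle$ up to $4\eta\sqrt N$. The methods below take a fixed number of Lipschitz steps, so the effect of these errors vanishes uniformly as $\eta\to0$. It suffices to count exact evaluations of $F$.

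For an $\ell$-Lipschitz, $m$-strongly monotone map, consider the extragradient step
$$\bar x=\mathbb P_X[x-F(x)/(2\ell)],\qquad x^+=\mathbb P_X[x-F(\bar x)/(2\ell)].$$
It satisfies the standard estimate (see [9,19])
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-\bar x\|^2-\tfrac m\ell\|\bar x-x^*\|^2\le\big(1-\tfrac m{4\ell}\big)\|x-x^*\|^2.$$
Each player computes its own block. Starting at $0$ settles task (S).

For (M) we use recursive regularization [1,4]. Put $F_{-1}=F$, $x^*_{-1}=x^*$, $x_0=0$ and $m_s=2^s\varepsilon/6$. Let $F_s=F_{s-1}+m_s(\cdot-x_s)$ have equilibrium $x_s^*$, and stop at the first $S$ with $m_S\ge1$. Monotonicity gives
$$\|x_s-x_s^*\|^2+\|x_s^*-x^*_{s-1}\|^2\le\|x_s-x^*_{s-1}\|^2.$$
Inductively, $O(1/m_s)$ extragradient steps from $x_s$ produce $x_{s+1}$ with $\|x_{s+1}-x_s^*\|\le4^{-s-1}$. The total is $O(1/\varepsilon)$ steps. Moreover $\|x_S^*-x_s\|\le\frac43 4^{-s}$, so $r(x_S^*)\le\sum_sm_s\|x_S^*-x_s\|\le\frac83m_0$. Since $r$ is $3$-Lipschitz and $4^{-S}\le m_0$, we obtain $r(x_{S+1})<\varepsilon$. ∎

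### 4.2 Hard games

Sections 4.2–4.5 concern task (S). Let $w$ be feasible in (1), with $W=w(V)\ge2$, and take a maximal matching. In each matched pair of positive weight, call a heavier endpoint the *leader* and the other its *mate*. The unmatched vertices are independent, so the set $V_1$ of leaders has weight at least $(W-1)/2\ge W/4$. Put $\pi_i=w_i/w(V_1)$ for $i\in V_1$.

Each pair will play a two-player game, to whose costs we add functions of the context alone. These additions do not change $F$. All other players have cost $\frac12\|x^{[i]}\|^2$. With the universal constant $L\ge4$ of Lemma 4.1, set
$$\mu=\frac{3L}\kappa,\qquad K=\Big\lfloor\frac{\log(1/(16\varepsilon))}{16\mu}\Big\rfloor.$$
For suitable $\kappa_0,\varepsilon_0$ we have $\mu\le1/8$ and $c\mathcal K\le K\le\mathcal K$.

Both constructions will declare some leaders *finished*, and show that the error on the pair of any unfinished leader is at least
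$$\sqrt{\pi_i}\,e^{-16\mu K}/10\ \ge\ 1.6\,\varepsilon\sqrt{\pi_i}.\tag{2}$$
If the output is $\varepsilon$-accurate, the unfinished leaders then have $\pi$-mass below $1/2$, so
$$w(\text{finished leaders})\ge W/8.\tag{3}$$

The deterministic construction is a resisting oracle [16] with flat zones, as in [20,3]. It needs an additional property: a new direction must become visible only through a function of the leader's *own* action. A convex chain has this property but has length of order only $\sqrt\kappa$. We obtain length $\kappa$ by letting the mate copy the leader and cancel the backward half of each link.

Let $m=K+\lceil1/\mu\rceil$ and let $v_0,\dots,v_m\in\mathbb R^d$ be orthonormal. Denote the actions of the leader and mate by $x,y$, and put $x_k=\langle v_k,x\rangle$, $y_k=\langle v_k,y\rangle$. Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $\theta>0$ let $\zeta(s)=s\beta(s/\theta)$, and define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(s)=\beta(s/(2\theta))$. The function
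$$P(x)=\tfrac12\|x\|^2+\sum_{k=0}^m\big(\Gamma(x_k)-\tfrac12x_k^2\big)$$
is convex. With $\alpha=\sqrt{\mu\pi_i}/2$ and a constant $D$, define
$$\begin{aligned}
g(x,y)={}&\tfrac{3+\mu}2\|x\|^2-2\langle x,y\rangle-\alpha x_0-\sum_{k=1}^mx_{k-1}(x_k-y_k)\\
&+DP(x)+\sum_{k=1}^m\big[\zeta(x_{k-1})\zeta(x_k)-x_{k-1}\zeta(y_k)\big],\\
\tilde g(x,y)={}&\tfrac12\|y\|^2-\langle x,y\rangle+DP(y).
\end{aligned}$$

**Lemma 4.1.** There are universal $D,L$ such that $(\nabla_xg,\nabla_y\tilde g)$ is $L$-Lipschitz and $\mu/3$-strongly monotone. For sufficiently small $\theta$, chosen independently of $d$ and the $v_k$, its zero has norm at most $\sqrt{\pi_i}$. The projection of the $x$-component of this zero onto ${\rm span}(v_{K+1},\dots,v_m)$ has norm at least $\sqrt{\pi_i}e^{-\mu K}/10$.

**Proof:** Evaluate the quadratic form of the Jacobian at $(\xi,\xi')$. Put $e=\xi-\xi'$ and $s_k=\xi_k-\xi_{k-1}$, with $\xi_{-1}=0$. First omit $\mu$, $P$ and $\zeta$. On the span of the $v_k$ the form equals
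$$\tfrac12\xi_m^2+\sum_{k=0}^m\big(\tfrac12s_k^2+s_ke_k+e_k^2\big)\ \ge\ \tfrac16\sum_{k=0}^m(s_k^2+e_k^2).$$
On the orthogonal complement it equals $\|\xi\|^2+\langle\xi,e\rangle+\|e\|^2\ge\frac34\|e\|^2$.

The terms $DP$ contribute a nonnegative form. It includes $D\xi_k^2$ whenever $|x_k|\le2\theta$, and $D\xi_k'^2$ whenever $|y_k|\le2\theta$.

We have $|\zeta|\le2\theta$, $|\zeta'|\le C$ and $|\zeta''|\le C/\theta$. So the Hessian of $\zeta(x_{k-1})\zeta(x_k)$ is bounded by $C$, and it vanishes unless $|x_{k-1}|,|x_k|\le2\theta$. The remaining terms contribute $-\zeta'(y_k)\xi'_k\xi_{k-1}$, which vanishes unless $|y_k|\le2\theta$. Since $\xi_{k-1}=\xi'_k+e_k-s_k$, this contribution is at least $-C\xi_k'^2-\frac1{12}(e_k^2+s_k^2)$.

For a large universal $D$, the whole form is therefore at least
$$\tfrac1{12}\|e\|^2+\mu\|\xi\|^2\ge\tfrac\mu3(\|\xi\|^2+\|\xi'\|^2).$$
In a basis extending the $v_k$, the Jacobian has bounded entries and boundedly many nonzero entries in each row and column. This gives $L$.

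Let $\bar x=\bar y=\sum_k\alpha(1+\mu)^{-k-1}v_k$. The affine part of the map vanishes there, and the rest has norm at most $C\theta\sqrt{m+1}$. The zero thus lies within $C\theta\sqrt{m+1}/\mu$ of $(\bar x,\bar y)$. Finally, $\|(\bar x,\bar y)\|\le\sqrt{\pi_i}/2$ and $\sum_{k>K}\bar x_k^2\ge\pi_ie^{-2\mu K}/64$. ∎

**Proposition 4.1.** Fix a delay rule and let $d$ be large. Every deterministic algorithm that solves (S) in $Q\le WKd$ rounds has a run in which $\sum_{i\in V_1}w_i\rho_i\ge WKd/16$.

**Proof:** Give each leader the cost $(g+\sum_{k=1}^mH_k)/L$, where the $H_k$ are functions of its context. Give its mate the cost $\tilde g/L$. By Lemma 4.1 the game is admissible. Fix $v_0$, and choose $(v_k,H_k)$ at the end of a *stage* $k$, separately for each pair, as follows.

During stage $k$, answer using the costs with all terms involving $v_l$ or $H_l$, $l\ge k$, deleted. Put $\phi_k(x)=(x_{k-1}-\zeta(x_{k-1}))\,x$ and
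$$Z_k={\rm span}\{\phi_k(x^{[i]}(t))-\phi_k(x^{[i]}(s)):\ \Lambda_i(t)=\Lambda_i(s)\},$$
where $s,t$ range over all rounds answered so far. The dimension of $Z_k$ grows by at most one per round. End the stage when it reaches $\lceil d/2\rceil$.

Now choose a unit vector $v_k$ orthogonal to $Z_k$ and to $v_0,\dots,v_{k-1}$, such that $|\langle v_k,a\rangle|\le\theta$ for every action $a$ played so far by the pair. The available subspace has dimension at least $d/4$. A uniform unit vector in it fails with probability at most $4Qe^{-d\theta^2/8}<1$, so $v_k$ exists. Since $v_k\perp Z_k$, the number $\langle v_k,\phi_k(x^{[i]}(t))\rangle$ depends only on $\Lambda_i(t)$ over the answered rounds. Let $H_k$ be a polynomial interpolating these values.

The leader is *finished* if it completes stage $K$. In that case choose the remaining $(v_l,H_l)$ at once by the same rule. Otherwise choose them by this rule when the run ends, with the $v_l$ also orthogonal to $\hat x^{[i]}$. Lemma 4.1 then gives (2).

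We check consistency. In a round of stage $k$, $|x_l|,|y_l|\le\theta$ for all $l\ge k$, so $\phi_l(x)=0$ for $l>k$. The deleted terms of $\tilde g$ vanish. The deleted terms of $g$ sum to $-\langle v_k,\phi_k(x)\rangle$, which $H_k$ cancels. Each later $H_l$ vanishes at this context. All answers are therefore values of the final costs.

For a finished leader, let $\Phi=(\phi_1,\dots,\phi_K)$. Differences of $\Phi$ between equal-context rounds up to the end of stage $k$ have zero components after the $k$-th, and their $k$-th components span $Z_k$. Hence all such differences span at least $Kd/2$ dimensions. They are generated by the differences along a spanning forest, so $\rho_i\ge Kd/2$. Now apply (3). ∎

### 4.3 Scenario one: no delays

**Theorem 4.2.** For large $d$, $\;Q_0^{\rm det}=\Theta(\gamma d\kappa\log(1/\varepsilon))$, with universal constants.

**Proof:** Use $w$ from (P1). A run of $Q$ rounds without delays is a design of length $Q$, with actions as labels. Hence $\sum_iw_i\rho_i\le Q$, and Proposition 4.1 gives $Q\ge\gamma Kd/16$. The upper bound is Theorem 4.1. ∎

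### 4.4 Scenario two: delays and deterministic algorithms

From now on $w$ is optimal in (1), and $\bar\chi=\lceil\chi_f\rceil$. Divide time into *blocks* of $h=2\bar\chi a$ rounds, where $a$ is an integer and $h\le\tau$. By padding a run with at most $h$ rounds, assume that $h$ divides $Q$.

We use the following delay rule. In round $t$, consider all contexts of $i$ obtained by choosing, for each neighbor, an action played so far in the current block, including round $t$.

- If some such context has never been delivered to $i$, deliver the first one in a fixed ordering.
- Otherwise, deliver the neighbors' actions from the first round of the block, and call $t$ *exposed* for $i$.

Contexts repeat only in exposed rounds, and all exposed rounds of $i$ in one block have the same context.

**Lemma 4.2.** For each player $i$, mark $n_i$ of its exposed rounds. Suppose that its marked rounds in any one block carry distinct actions, and that each action is carried by at most $\nu$ of its marked rounds. If $a\ge4\nu\Delta\bar\chi^2$, then $\sum_iw_in_i\le3Q$.

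**Proof:** Call a mark *early* if it is among the first $a$ marks of its player in its block. Each player has at most $aQ/h=Q/(2\bar\chi)$ early marks.

Call a block *bad* for $i$ if it contains an exposed round of $i$ by which two distinct neighbors each have at least $a$ marks in the block. Combining the marked actions of these two neighbors gives $a^2$ distinct available contexts. Since the round is exposed, all of them have already been delivered to $i$.

Each of these contexts has a coordinate that is a marked action in this block. A given context has this property for at most $\nu\Delta$ blocks, and at most $Q$ contexts are ever delivered to $i$. So there are at most $\nu\Delta Q/a^2$ bad blocks. They contain at most $h\nu\Delta Q/a^2\le Q/(2\bar\chi)$ marks of $i$.

The early marks and the marks in bad blocks thus have total weight at most $Q$. In any round, the players with a remaining mark induce a graph of maximum degree at most one. This graph is bipartite and so has weight at most $2$. ∎

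**Theorem 4.3.** If $\tau\ge8\Delta\bar\chi^3$ and $d$ is large, then $Q_\tau^{\rm det}=\Theta(\chi_fd\kappa\log(1/\varepsilon))$, with universal constants.

**Proof:** Take $a=4\Delta\bar\chi^2$. For each leader, mark the first exposed occurrence of each action, so that $\nu=1$. A non-isolated action in its label graph either occurs in an exposed round or accompanies the first delivery of a context that is later repeated. There are at most $Q/h$ repeated contexts, so $\rho_i\le n_i+Q/h$.

Lemma 4.2 gives $\sum_{i\in V_1}w_i\rho_i\le4Q$, and Proposition 4.1 yields $Q\ge\chi_fKd/64$. The padding is negligible for large $d$. The upper bound is Theorem 4.1. ∎

### 4.5 Scenario two: delays and randomized algorithms

Against randomized algorithms the game must be fixed in advance, so we replace the chain by a Gaussian bilinear game. Let $A\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries, and put
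$$J=\begin{pmatrix}\mu I&A\\-A^\top&\mu I\end{pmatrix},\qquad b=\big(\tfrac12\sqrt\mu\,e_1,\,0\big),\qquad z^\circ=(x^\circ,y^\circ)=J^{-1}b.$$
As $d\to\infty$, $\|A\|\le3$ with probability tending to one. The empirical singular value distribution converges to $d\varrho=\pi^{-1}\sqrt{4-s^2}\,ds$ on $[0,2]$ [14]. By rotational invariance, in probability,
$$\|z^\circ\|^2\to\frac\mu4\int\frac{d\varrho}{\mu^2+s^2}\le\frac14,\qquad\|y^\circ\|^2\to\frac\mu4\int\frac{s^2\,d\varrho}{(\mu^2+s^2)^2}\ge\frac{\sqrt3}{25\pi}.$$
The last bound comes from $s\in[\mu,2\mu]$. Thus $\|z^\circ\|\le0.6$ and $\|y^\circ\|\ge1/8$ with probability $1-o(1)$.

Put $\sigma=\mu e^{-16\mu K}/200$, and let ${\rm Ent}$ be the binary entropy in natural units. Choose $\delta\in(0,1/20]$ such that
$${\rm Ent}(\delta)+5\delta\log(2/\sigma)\le\mu/2.\tag{4}$$
This is possible with $1/\delta\le C\kappa\log(\kappa/\varepsilon)$.

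**Lemma 4.3.** An observer with randomness independent of $A$ makes finitely many adaptive measurements $\langle M,A\rangle$, in $K$ stages of adaptively chosen lengths. At the end of stage $k$ it names subspaces $\mathcal X_k\supseteq\mathcal X_{k-1}$ and $\mathcal Y_k\supseteq\mathcal Y_{k-1}$ of dimension at most $\delta d$, where $\mathcal X_0=\mathcal Y_0=0$, and a subspace $\mathcal R_k$ of dimension at most $2d/3$. Suppose that every $M$ used in stage $k$ lies in
$$\mathcal M_k=\mathcal X_k\otimes\mathbb R^d+\mathbb R^d\otimes\mathcal Y_{k-1}+\mathcal R_k\otimes\mathcal Y_k.$$
Then ${\rm dist}(y^\circ,\mathcal Y_K)\ge e^{-16\mu K}/10$ with probability $1-o(1)$ as $d\to\infty$, uniformly over observers.

**Proof:** We bound the conditional density of a perturbed solution by a change of variables, as in the Kac–Rice formula. Expansion in principal minors gives
$$\mathbb E\det J=\mathbb E\det(\mu^2I+A^\top A)=\frac{d!}{d^d}\sum_{l=0}^d\binom dl\frac{(\mu^2d)^l}{l!}\le\frac{d!}{d^d}e^{2\mu d}.$$
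So the event $\mathcal E=\{\det J\le e^{-d+3\mu d}\}$ has probability $1-o(1)$. Let $u=J^{-1}(b+\sigma\xi)$, with an independent $\xi\sim\mathcal N(0,I_{2d}/d)$. With probability $1-o(1)$, $\|u-z^\circ\|\le2\sigma/\mu$ and $\|u\|\le1$.

Let $\mathcal F_k$ be the observer's information after stage $k$. Given $\mathcal F_k$, the matrix $A$ is Gaussian, with covariance $1/d$ times the projector onto the orthogonal complement of the measured matrices. Since the spaces $\mathcal M_k$ increase, this complement contains $\mathcal M_k^\perp$. Put $\Sigma_z={\rm Cov}(Jz\mid\mathcal F_k)+\sigma^2I/d$.

Given $A$ and $\mathcal F_k$, the density of $u$ is $\det J\cdot\varphi(Jz-b)$, where $\varphi$ is the density of $\sigma\xi$. Also $\mathbb E[\varphi(Jz-b)\mid\mathcal F_k]$ is a value of a Gaussian density with covariance $\Sigma_z$. Hence, for every $\mathcal F_k$-measurable set $B$,
$$\Pr(u\in B,\ \mathcal E\mid\mathcal F_k)\le e^{-d+3\mu d}\Big(\frac d{2\pi}\Big)^d\int_B\det(d\Sigma_z)^{-1/2}\,dz.\tag{5}$$

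For $z=(x,y)$ with $\|z\|\le1$, put
$$p^2={\rm dist}(x,\mathcal X_k)^2+\sigma^2,\qquad q_l^2={\rm dist}(y,\mathcal Y_l)^2+\sigma^2.$$
The space $\mathcal M_k^\perp$ contains the mutually orthogonal subspaces
$$\mathcal X_k^\perp\otimes\mathcal Y_k^\perp\quad\text{and}\quad(\mathcal X_k+\mathcal R_k)^\perp\otimes(\mathcal Y_k\cap\mathcal Y_{k-1}^\perp).$$
The random part of $\langle(v,v'),Jz\rangle$ is $\langle A,vy^\top-xv'^\top\rangle$. Take $v\perp\mathcal X_k+\mathbb Rx$ and $v'\perp\mathcal Y_k$, and project $vy^\top-xv'^\top$ onto these two subspaces. This gives
$$\langle(v,v'),d\Sigma_z(v,v')\rangle\ge q_k^2\|v\|^2+p^2\|v'\|^2+(q_{k-1}^2-q_k^2)\|\Pi v\|^2,$$
where $\Pi$ projects onto $(\mathcal X_k+\mathcal R_k+\mathbb Rx)^\perp$, a space of dimension at least $d/4$.

The allowed pairs $(v,v')$ form a subspace of codimension at most $3\delta d$. The Schur complement of the corresponding block of $d\Sigma_z$ is at least $\sigma^2I$. Since $p,q_k\le2$,
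$$\det(d\Sigma_z)^{1/2}\ge(\sigma/2)^{3\delta d}\,(pq_k)^d\,(q_{k-1}/q_k)^{d/4}.\tag{6}$$

The unit ball in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. For a subspace $\mathcal U$ of dimension at most $\delta d$, polar coordinates in $\mathcal U^\perp$ therefore give
$$\int_{\|x\|\le1}\big({\rm dist}(x,\mathcal U)^2+\sigma^2\big)^{-d/2}dx\le d\,\sigma^{-\delta d-1}\Big(\frac{2\pi e}d\Big)^{d/2}e^{d\,{\rm Ent}(\delta)/2}.\tag{7}$$

Apply (5) to $B=\{\|z\|\le1,\ q_k<e^{-16\mu}q_{k-1}\}$. Using (6), then (7) in each of $x$ and $y$, and finally (4), the probability is at most $(d/\sigma)^2e^{-\mu d/2}$.

A union bound over $k$ shows that, with probability $1-o(1)$, the point $u$ satisfies $q_K\ge e^{-16\mu K}q_0$. Then
$${\rm dist}(y^\circ,\mathcal Y_K)\ge e^{-16\mu K}\big(\tfrac18-\tfrac{2\sigma}\mu\big)-\sigma-\tfrac{2\sigma}\mu\ge\tfrac1{10}e^{-16\mu K}.\qquad∎$$

**Theorem 4.4.** If $\tau\ge C\Delta\chi_f^3\kappa^2\log^2(\kappa/\varepsilon)$ and $d$ is large, then $Q_\tau^{\rm rand}=\Theta(\chi_fd\kappa\log(1/\varepsilon))$, with universal constants.

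**Proof:** Use the delay rule of Section 4.4 with $a=\max\{4K\Delta\bar\chi^2,\lceil K/\delta\rceil\}$. The hypothesis ensures $h\le\tau$. Suppose an algorithm uses $Q<\chi_fKd/48$ rounds. Then $Q/h+1\le\delta d$.

For each pair, draw an independent $A$ and use the base costs
$$\tfrac1L\big(\tfrac\mu2\|x\|^2+x^\top Ay-\tfrac12\sqrt{\mu\pi_i}\langle e_1,x\rangle\big),\qquad\tfrac1L\big(\tfrac\mu2\|y\|^2-x^\top Ay\big).$$
With probability $1-o(1)$ the game is admissible, and the equilibrium of the pair is $\sqrt{\pi_i}z^\circ$.

*Step 1: an ideal experiment.* At a new context, a paired player receives an independent $\mathcal N(0,R^2)$ number. At a repeated context, it receives the first answer for that context plus the difference between the base costs in the two rounds. We show that the algorithm fails with probability $1-o(1)$, uniformly in $R$.

Divide the blocks into stages, separately for each leader. Mark an exposed round if its action differs from all actions previously marked in the current stage. End the stage with the first block after which it has at least $d/2$ marks. After $K$ stages the leader is *finished* and receives no more marks. Lemma 4.2 with $\nu=K$ gives
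$$w(\text{finished leaders})\le\frac{6Q}{Kd}<\frac{\chi_f}8.\tag{8}$$

Fix a pair, and condition on the other matrices, the algorithm's randomness and the independent answers. The run then depends on $A$ only through the measurements
$$(x(t)-x(s))^\top Ay_B\quad\text{and}\quad x_B^\top A(y(t)-y(s)).$$
Here $t$ is an exposed round of the leader or mate, respectively, $s$ is the first round with the same context, and $x_B,y_B$ are the pair's actions at the start of the current block.

Let $\mathcal X_k,\mathcal Y_k$ be the spans of the vectors $x_B,y_B$ up to the end of stage $k$. Let $\mathcal R_k$ be spanned by the leader's marked actions in stage $k$ and its reference actions $x(s)$, of which there is at most one per block. Then $\dim\mathcal R_k\le d/2+h+Q/h\le2d/3$, and the measurements of stage $k$ lie in $\mathcal M_k$.

If the leader is unfinished, close its current stage when the run ends, leave later stages empty, and add the mate's output to $\mathcal Y_K$. Lemma 4.3 now gives (2) for all unfinished leaders with probability $1-o(1)$. On this event an accurate output would imply (3), contradicting (8).

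*Step 2: passage to smooth games.* Fix a large $d$ for which the game is admissible and the ideal experiment fails with joint probability at least $0.9$.

In a second experiment, each new context of a paired player is assigned an independent $\mathcal N(0,R^2)$ offset, which is added to the base cost whenever that context occurs. Answers at repeated contexts obey the same rule as before. Answers at new contexts have their means shifted by at most $2$ when the matrices have norm at most $3$. Given such matrices, the total variation distance between the experiments is at most $2NQ/R$. Fix $R$ to make this less than $0.1$.

Finally, tile each paired player's context space by a uniformly shifted grid of cubes of side $\lambda$. On each cube, place a smooth bump that equals one on the concentric cube of side $(1-\lambda)\lambda$, and multiply it by an independent $\mathcal N(0,R^2)$ number. Add the sum of these bumps to the player's cost. The cost is smooth and $F$ is unchanged.

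The second experiment is independent of the grids and visits finitely many contexts. As $\lambda\to0$, the probability that each player's distinct contexts lie in the central parts of distinct cubes tends to one. Revealing the coefficient of each cube at its first visit couples the real run to the second experiment on this event.

For small $\lambda$, the random smooth game is therefore admissible and defeats the algorithm with probability at least $0.7$. Some fixed admissible game then defeats it with probability greater than $1/2$. The upper bound is Theorem 4.1. ∎

### 4.6 Merely monotone games

**Corollary 4.1.** For task (M), with $\varepsilon$ below a universal constant and $d$ large:

- $Q_0^{\rm det}=\Theta(\gamma d/\varepsilon)$;
- $Q_\tau^{\rm det}=\Theta(\chi_fd/\varepsilon)$ if $\tau\ge8\Delta\bar\chi^3$;
- $Q_\tau^{\rm rand}=\Theta(\chi_fd/\varepsilon)$ if $\tau\ge C\Delta\chi_f^3\varepsilon^{-2}\log^2(1/\varepsilon)$.

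**Proof:** A $1$-Lipschitz, $1/\kappa$-strongly monotone map satisfies $\|x-x^*\|\le2\kappa\,r(x)$ on $X$ [9, Theorem 2.3.3]. An algorithm for (M) therefore solves (S) with accuracy $\varepsilon_0$ and $\kappa=\varepsilon_0/(2\varepsilon)$. Apply Theorems 4.1–4.4. ∎

## 5. Discussions

### 5.1 Comparison of two scenarios

On perfect graphs, $\omega=\gamma=\chi_f$. Since zero delays are always allowed, the deterministic complexity for large $d$ is then $\Theta(\omega d\mathcal K)$ for every $\tau$. In particular, probing one coordinate of one player at a time is optimal on the complete graph, while a tree costs $\Theta(d\mathcal K)$ regardless of its size.

In general, (P2) shows that robustness at most squares the graph factor, up to a constant. By (P3), this loss occurs. On the graphs in (P3), Theorem 4.1 also shows that a lower bound of order $\chi_fd\mathcal K$ requires $\tau+1\ge c\sqrt{\chi_f}$. The delay threshold must therefore depend on the graph.

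### 5.2 Discussion on Assumption 2.1

As in [22], the costs are smooth, but no numerical bound is given on how they vary with the neighbors' actions. The class is consequently invariant under adding a function of the context to a cost, which changes no incentive. The lower bounds rely on this freedom. With known bounds on all derivatives, interference could also be cancelled linearly, as in index coding [2], and we make no claim about that model.

If the graph also records the dependence of the inequality constraints of [22], Algorithm 1 estimates their partial gradients in the same rounds. Our lower bounds apply to any class of generalized games that contains the games above.

### 5.3 Future directions

For general graphs, the present results leave open the exact complexity for intermediate delays, and the randomized complexity below the threshold of Theorem 4.4. Directed graphs, noisy values and small $d$ also remain to be treated.

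## 6. Conclusions

For high-dimensional monotone network games with exact cost observations, we have shown that the complexity is the product of the first-order iteration count, the action dimension and a graph invariant. The invariant is the design rate for deterministic algorithms without delays. It is the fractional chromatic number under sufficiently long adversarial delays, for both deterministic and randomized algorithms.
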